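# Coresets for Clustering from Noisy Comparisons and O(log n) Distance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets make clustering scalable, but building one normally takes many distance computations. In the Rank-Measure (RM) model, exact distances are expensive and the algorithm may also ask noisy comparison queries. Carmel and Krauthgamer [2026] constructed $\epsilon$-coresets for Euclidean $(k,z)$-clustering in this model with roughly $k^2\epsilon^{-2}\min(\epsilon^{-2},d)\log^2n$ distance queries. We show that $O(\log n)$ distance queries suffice, whatever the values of $k,z,\epsilon$ and $d$. For fixed $z$, our coreset has optimal size up to polylogarithmic factors, and we tolerate every constant error rate below $1/2$. For constant parameters the exact distance-query complexity is $\Theta(\log n/\log\log n)$, and a coreset larger by a factor $\log n$ needs no distance queries. The algorithm computes no approximate clustering. It samples points inversely to their local density, which it bounds from below using two distance queries per density scale on average.

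## 1 Introduction

Clustering groups data by similarity, and one of its basic formulations is $(k,z)$-*clustering*. Given a set $P\subset\mathbb R^d$ of $n$ points, the task is to choose a *center set* $A\subset\mathbb R^d$ of at most $k$ points that minimizes
$$\mathrm{cost}_z(A,P):=\sum_{p\in P}\mathrm{dist}(p,A)^z .$$
Taking $z=1$ gives $k$-median, and $z=2$ gives $k$-means.

When similarity comes from a large model or from people, an exact distance can cost far more than a rough judgment of which of two pairs is closer. The *R-model* [Addanki et al., 2021] offers only such judgments. Its quadruplet oracle errs with probability at most $\varphi$, and repeats an error if asked again. The *RM-model* [Galhotra et al., 2024] adds an exact distance oracle, to be called as rarely as possible. Constant-factor approximations for $k$-median and $k$-means are known with $\mathrm{polylog}\,n$ distance queries [Raychaudhury et al., 2025].

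Higher accuracy calls for an $\epsilon$-*coreset*. This is a subset $S\subseteq P$ with positive weights $w$ such that every center set $A$ satisfies
$$\mathrm{cost}_z(A,S):=\sum_{p\in S}w(p)\,\mathrm{dist}(p,A)^z\in(1\pm\epsilon)\,\mathrm{cost}_z(A,P).$$
With full access to the input and fixed $z$, the optimal worst-case size is $\widetilde\Theta(k\kappa\epsilon^{-2})$, where
$$\kappa:=\min\big(\epsilon^{-z},\,k^{z/(z+2)}\big).$$
The upper bound is due to Cohen-Addad et al. [2022a,b] and Huang et al. [2024], and the lower bound was completed by Hu et al. [2026]. Throughout, a tilde hides factors polylogarithmic in the expression it covers.

Carmel and Krauthgamer [2026] brought $\epsilon$-coresets of size independent of $n$ to the RM-model. For $\varphi<1/4$ and failure probability $\delta$, they obtain size $2^{O(z\log z)}\widetilde O(k\epsilon^{-2}\min(\epsilon^{-z},k))\log(1/\delta)$. They use $O(kn\,\mathrm{polylog}\,n)$ quadruplet queries and
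$$2^{O(z\log z)}\,k^2\epsilon^{-2}\min(\epsilon^{-2},d)\,\log^2n\cdot\mathrm{polylog}(k\epsilon^{-1}\log n)\tag{1}$$
distance queries. This is the best bound we know of, and it leaves open how many distances are really needed.

### 1.1 Our contribution

We replace (1) by $O(\log n)$. To state the result, let $C$ be a large constant depending only on $\varphi$, and put
$$M:=(2z)^{Cz}\,N\log^CN,\qquad\text{where }N:=k\epsilon^{-2}\big(\kappa+\log(1/\delta)\big).$$

**Theorem 1.1 (Main result).** *Let $P\subset\mathbb R^d$ be a set of $n$ points accessible in the RM-model with a fixed error rate $\varphi<1/2$. Let $k,z\ge1$ and $\epsilon,\delta\in(0,1/2]$, with $1/\delta\le\mathrm{poly}(n)$. Using $O(kn\,\mathrm{polylog}\,n)$ quadruplet queries, one can construct with probability at least $1-\delta$ an $\epsilon$-coreset for $(k,z)$-clustering with any one of the following guarantees.*

*(a) Size at most $M$, using $O(\log n)$ distance queries. More generally, for every integer $2\le\lambda\le\log n$, size at most $\lambda M$, using $O(\log n/\log\lambda)$ distance queries.*

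*(b) Size at most $M\log n$, using no distance queries.*

*(c) If $M\le\log^{1/3}n$, size at most $M$, using $O(\log n/\log\log n)$ distance queries.*

*The bounds on distance queries hide no dependence on $k,z,\epsilon,\delta$ or $d$.*

The remaining dependence on $n$ is necessary.

**Theorem 1.2 (Lower bound).** *For every fixed $z\ge1$ there is $c>0$ such that the following holds whenever $2\le k\le\sqrt n$ and $2\le\lambda\le c\log n$. Suppose an algorithm outputs, for every $n$-point set in $\mathbb R^k$, a $\frac12$-coreset of size at most $\lambda k$ with probability at least $2/3$. Then in the worst case it makes*
$$\Omega\left(\frac{\log n}{\log\big(\lambda+\frac{\log n}{k}\big)}\right)$$
*distance queries, even if quadruplet queries are free and noiseless.*

Fix $z$, $\epsilon$ and $\delta\le1/3$. The two theorems match in two regimes.

- For constant $k\ge2$, every size bound between $M=O(1)$ and $ck\log n$ has distance-query complexity $\Theta(\log n/\log\log n)$. At size $M\log n$ the complexity drops to zero.
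- For $\log n\le k\le\sqrt n$, size $\lambda k$ has complexity $\Theta(\log n/\log\lambda)$ throughout the range $(M/k)^2\le\lambda\le c\log n$. Here $M/k=\mathrm{polylog}\,k$.

The lower bound says nothing about sizes above $ck\log n$. We have not optimized the exponent of $\log n$ in the number of quadruplet queries, and it is large.

### 1.2 Technical overview

Carmel and Krauthgamer compute an approximate clustering, locate the ring boundaries of each cluster, and measure every point of an intermediate coreset. All three tasks spend distance queries on each cluster separately. We avoid them by sampling according to local density.

Let $f=2^z\mathrm{OPT}/k$. The *density* $\mu(p)$ is the largest integer $W$ such that the ball of radius $(f/W)^{1/z}$ around $p$ holds at least $W$ points. We show that $\sum_p1/\mu(p)\le3k$, and that sampling in proportion to $1/\mu(p)$ gives a coreset of optimal size. It therefore suffices to find lower bounds $\hat\mu(p)\le\mu(p)$ with $\sum_p1/\hat\mu(p)=O(k)$.

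For each power of two $W$, the points with $\mu(p)<W$ are those farthest from their $W$-th nearest neighbor. Comparisons can approximately order the points by this distance, across all clusters at once. What is missing is one cut position in each of $\log n$ lists, and these positions depend on the unknown $f$.

Binary search in every list would be too expensive. However, the bound on $\sum_p1/\mu(p)$ limits the total depth of all the cuts. We divide the lists into blocks, sized so that only $\log n$ blocks in total lie above the cuts. We then merge the lists from the top for $\log n$ steps, reading one distance per block. This passes every cut without our ever learning $f$.

Noise causes two difficulties. First, errors are persistent, so an adaptive algorithm cannot treat later answers as fresh. We split the oracle into weaker copies, each of which remains random given the earlier ones. Second, very small densities cannot be resolved, which leaves about $k\,\mathrm{polylog}\,n$ points unprocessed. A second pass shrinks this set until it is small enough to keep or to measure completely.

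Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives the lower bound. Supporting proofs are in Appendix A.

### 1.3 Related work

Besides the works above, Raychaudhury et al. [2026] obtain constant-factor summaries with $k\,\mathrm{polylog}\,n$ points in the R-model. Bateni et al. [2024] study a different model, whose cheap oracle returns corrupted numerical distances. Burkhardt et al. [2024] cluster from noiseless rankings supplied by individual points. They form rank classes of geometrically growing size and pay one query per class, and they show that $\Omega(\log n)$ centers are needed without queries. Our levels and our hard instance build on this idea of scales that rankings cannot tell apart.

Sorting with persistent errors goes back to Braverman and Mossel [2008]; see also Geissmann et al. [2025]. We need only coarse ranks, but at error rates close to $1/2$ that vary between pairs. We obtain them by a convex relaxation in the style of Guédon and Vershynin [2016]. Splitting one noisy observation into weaker copies resembles the cloning of Brennan et al. [2019].

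Our density is a variant of the facility-location radius of Mettu and Plaxton [2003], and Lemma 2.1 is analogous to the sum-of-radii bound of Bădoiu et al. [2005]. Dallal and Krauthgamer [2026] use local density in coresets for min-sum clustering. The analysis of our sampling step adapts the chaining arguments of Cohen-Addad et al. [2022a,b], Huang et al. [2024] and Bansal et al. [2024]. It also uses the greedy projection of Bucarelli et al. [2023] and the self-bounding argument of Rudelson [1999]. The size $\widetilde O(k\kappa\epsilon^{-2})$ is not new. We give a full proof because our sampling distribution differs from theirs.

## 2 Preliminaries

Logarithms are base 2 unless marked, $B(p,r)$ is a closed ball, and $\mathrm{OPT}:=\min_A\mathrm{cost}_z(A,P)$. Constants may depend on $\varphi$. Coresets compose: replacing part of an $\epsilon_1$-coreset by an $\epsilon_2$-coreset of that part gives an $(\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2)$-coreset.

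Let $P$ be a multiset of $n$ points with $\mathrm{OPT}>0$. Write $\rho_W(p)$ for the distance from $p$ to its $W$-th nearest point of $P$, counting $p$ itself first. Define
$$f:=\frac{2^z\,\mathrm{OPT}}k,\qquad\mu(p):=\max\{W\in\{1,\dots,n\}:\ W\rho_W(p)^z\le f\}.$$
Since $W\rho_W(p)^z$ is nondecreasing in $W$, it is at most $f$ exactly when $W\le\mu(p)$.

**Lemma 2.1 (Total inverse density).** $\sum_{p\in P}1/\mu(p)\le3k$.

An *edge* $e$ is a pair of input points, and $|e|$ is their distance. We index the edges and always present the lower-indexed edge first to the quadruplet oracle. Correct answers then follow a strict total order, by length and then by index. The words "shorter" and "longer" refer to this order.

A *$\gamma$-oracle* holds one fixed answer for each pair of edges. The answers are independent, and each is correct with probability at least $(1+\gamma)/2$. The RM-model provides a $(1-2\varphi)$-oracle.

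**Lemma 2.2 (Splitting the oracle).** *From a $\gamma$-oracle one can simulate $\nu$ oracles, called copies, at a cost of at most one query per simulated query. Conditioned on all answers of the first $t-1$ copies, the $t$-th copy is a $\frac{\gamma}{2\nu}$-oracle.*

The *rank* of an edge in a set is its index counting from the shortest edge. Its *position* is its index counting from the longest.

**Lemma 2.3 (Coarse ranks).** *Let $\eta\in(0,1)$, and let $b\ge C_0(\gamma\eta)^{-5}\log(n/\delta)$ be an integer, where $C_0$ is a large absolute constant. Suppose we have two successive copies that are $\gamma$-oracles in the sense above, and a set $X$ of at most $n$ edges chosen before they are used. There is a procedure $\mathrm{Rank}(X)$ that makes $O(b|X|)$ queries and, with probability at least $1-\delta/n^3$, estimates all ranks and positions within $\max(\eta|X|,b)$.*

## 3 Algorithm description

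We first split the oracle into two copies, one for each phase. Phase 1 is a *pass* over $P$, consisting of Steps 1–5. It returns a weighted sample $\Omega$ and a small *residual set* $R$ of unit-weight points. Phase 2 compresses $R$.

Inside a pass, $P$, $n$, $f$ and $\mu$ refer to the input of that pass. If $n\le320k$, the pass returns $R=P$. Otherwise let $L=\lceil\log n\rceil$, replace $\lambda$ by $\min(\lambda,L)$, and split the pass's oracle into $\nu=4L(L+1)$ copies. Set
$$\gamma=\frac{1-2\varphi}{8\nu},\qquad\eta=\frac1{16\lambda L},\qquad b=\big\lceil C_0(\gamma\eta)^{-5}\log(n/\delta)\big\rceil,\qquad K=80k.$$
*Level* $j\ge1$ has scale $W_j=\lambda^{j-1}Lb$. Let $J$ be the largest index with $4KW_J\le n$, and return $R=P$ if there is none. Note that $J\le\log_\lambda n$. Put $\Delta_j=\lceil KW_j/J\rceil$.

Calls to Rank are made in rounds. The calls of one round run in parallel on the next two unused copies. A pass that cannot carry out an instruction stops and fails.

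Start with $V_J=P$, and perform Steps 1 and 2 for $j=J,\dots,1$.

**Step 1: Find witnesses.** For each $p\in V_j$, in parallel, form a set $X$ by including each edge at $p$ independently with probability $b/W_j$. While $|X|>16b$, run $\mathrm{Rank}(X)$ and keep the edges with estimated rank at most $|X|/2$. Then run $\mathrm{Rank}(X)$ once more, and choose an edge whose estimated rank is within $b$ of $4b$. This edge is the *witness* $e_j(p)$.

**Step 2: Order and filter.** Run Rank on the set $E_j$ of all witnesses of level $j$. Let $V_{j-1}$ consist of the points of $V_j$ whose witness has estimated position at most $2KW_j$. After the last level, set $R=V_0$.

**Step 3: Merge the levels.** For $i\ge1$ with $3i\Delta_j\le|E_j|$, let *probe* $(j,i)$ be an edge $e\in E_j$ whose estimated position is within $\Delta_j$ of $3i\Delta_j$. Its *value* is $W_j|e|^z$, which costs one distance query. If $3i\Delta_j>|E_j|$, the probe is empty and has value $0$.

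Set $i_j=1$ for every level. Then repeat the following $J$ times: choose a level whose current probe $(j,i_j)$ has the largest value, and increase $i_j$ by one.

**Step 4: Estimate densities.** A point $p\in V_j$ is *cleared at level $j$* if $p\notin V_{j-1}$, or if its witness has estimated position greater than $6i_j\Delta_j$. For $p\notin R$, let $\hat\mu(p)=W_j$, where $j$ is the largest level at which $p$ is cleared.

The *query-free pass* takes $\lambda=2$, skips Step 3, and clears $p$ only when $p\notin V_{j-1}$.

**Step 5: Sample.** Let $s$ be as in Theorem 4.5. For $p\notin R$, put $w(p)=\max(1,\lfloor\hat\mu(p)/s\rfloor)$. Include $p$ in $\Omega$ independently with probability $1/w(p)$, and give it weight $w(p)$.

**Step 6: Compress the residual set (Phase 2).** Run a second pass on $R$, obtaining $\Omega'$ and $R'$. If $k\log(1/\delta)<\log^{1/4}n$, where $n$ is the original input size, query all distances within $R'$ and replace $R'$ by its coreset from Lemma 4.7. Output $\Omega\cup\Omega'\cup R'$.

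## 4 Analysis

### 4.1 Step 1: Find witnesses

**Lemma 4.1.** *With probability at least $1-\delta$, the following holds for as long as the pass runs. Every call to Rank succeeds, and every witness is found in at most $2L+1$ rounds with $O(b^2n/W_j)$ quadruplet queries. Moreover,*
$$\rho_{W_j}(p)\le|e_j(p)|\le\rho_{13W_j}(p).$$

Sections 4.2–4.4 assume this event. The $\nu$ copies suffice, because each level uses at most $2L+2$ rounds.

### 4.2 Step 2: Order and filter

Call $e\in E_j$ *long* if $W_j|e|^z>f$, and *short* otherwise. Let $n_j$ be the number of long edges in $E_j$. They occupy positions $1,\dots,n_j$.

**Lemma 4.2.**

*(i) If $e_j(p)$ is short, then $\mu(p)\ge W_j$.*

*(ii) $\sum_jn_j/W_j\le K$.*

*(iii) $|V_j|\le6\lambda KW_j$ for $j\ge1$, and $|R|\le6KW_1$. Positions in $E_j$ are estimated within $\Delta_j$.*

*(iv) Every point of $V_j\setminus V_{j-1}$ has a short witness at level $j$.*

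### 4.3 Step 3: Merge the levels

**Lemma 4.3.** *Step 3 makes at most $2J$ distance queries. At its end, $\sum_ji_j=2J$, and $n_j\le5i_j\Delta_j$ for every $j$.*

### 4.4 Step 4: Estimate densities

**Lemma 4.4.** *Every $p\notin R$ has $\hat\mu(p)\le\mu(p)$. The sum $\sum_{p\notin R}1/\hat\mu(p)$ is at most $60\lambda K$, or at most $12KJ$ in the query-free pass.*

### 4.5 Step 5: Sample

**Theorem 4.5 (Density sampling).** *There is*
$$s=(2z)^{O(z)}\,\epsilon^{-2}\big(\kappa\log^6(2k/\epsilon)+\log(1/\delta)\big)$$
*such that the following holds for every finite multiset $P\subset\mathbb R^d$ with $\mathrm{OPT}>0$. Keep each point $p$ independently with any probability $\pi_p\ge\min(1,s/\mu(p))$, and give it weight $1/\pi_p$. The result is an $\epsilon$-coreset with probability at least $1-\delta$.*

**Lemma 4.6 (One pass).** *With probability at least $1-3\delta$, the set $\Omega\cup R$ is an $\epsilon$-coreset of $P$ with integer weights, $|R|\le k\log(1/\delta)\,\mathrm{polylog}\,n$, and $|\Omega|=O(\lambda ks)$. For the query-free pass, the last bound is $O(ks\log n)$.*

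### 4.6 Step 6: Compress the residual set

**Lemma 4.7 (Offline compression).** *Given a set with positive integer weights and all its pairwise distances, one can compute with probability at least $1-2\delta$ an $\epsilon$-coreset of it with integer weights and size $O(ks)$.*

### 4.7 Algorithm correctness

**Table 1: Queries in one pass.**

| Step | Quadruplet queries | Distance queries |
|---|---|---|
| 1. Find witnesses | $O(\lambda knLb^2)$ | 0 |
| 2. Order and filter | $O(nLb)$ | 0 |
| 3. Merge the levels | 0 | at most $2\log_\lambda n$ |
| 4–5. Estimate and sample | 0 | 0 |

*Proof of Theorem 1.1.* Run every component with accuracy $\epsilon/10$ and failure parameter $\delta/10$. We use two passes and at most two offline compressions. By Lemma 2.2, the second pass has a $\frac{1-2\varphi}4$-oracle even after conditioning on everything the first pass sees. Lemmas 4.6 and 4.7 and composition then show that the output is an $\epsilon$-coreset with probability at least $1-\delta$.

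Table 1 follows from Lemmas 4.1–4.3. Since $b=\mathrm{polylog}\,n$, the number of quadruplet queries is $O(kn\,\mathrm{polylog}\,n)$.

Put $u=k\log(1/\delta)+2$. Applying Lemma 4.6 twice gives
$$|R'|\le u\cdot\mathrm{polylog}(u\log n).\tag{2}$$

(a) The two samples have size $O(\lambda ks)$. If $k\log(1/\delta)\ge\log^{1/4}n$, then (2) is $\widetilde O(u)$. Otherwise $|R'|=O(\log^{1/3}n)$, and Step 6 spends $O(\log^{2/3}n)$ distance queries to reduce $R'$ to size $O(ks)$. For large $C$, the output therefore has size at most $\lambda M/2$. Taking $\lambda=2$ gives size $M$.

A pass on $n'\le n$ points makes at most $2\log n'/\log\min(\lambda,\lceil\log n'\rceil)$ distance queries. As $\lambda\le\log n$, both this quantity and $\log^{2/3}n$ are $O(\log n/\log\lambda)$.

(b) Use two query-free passes and no offline compression. The samples have size $O(ks\log n)$, and (2) is at most $\widetilde O(u)\log n$.

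(c) Apply (a) with $\lambda=\lceil\log^{1/10}n\rceil$. The result has $O(\log^{13/30}n)$ points. Query all $O(\log^{13/15}n)$ distances among them, and apply Lemma 4.7. ∎

## 5 Lower bound

The hard instance hides expensive layers among cheap ones without changing the outcome of any comparison. Set
$$D=\lceil64(8z)^z\rceil,\qquad L_0=\Big\lfloor\tfrac12\log_Dn\Big\rfloor,\qquad u=\Big\lceil\max\Big(4096\lambda,\frac{L_0}{k+1}\Big)\Big\rceil,$$
$$h=\Big\lfloor\frac{L_0}{2u}\Big\rfloor,\qquad g=\Big\lfloor\frac{k-1}h\Big\rfloor,\qquad H=128u.$$
If $c$ is small enough, then $1\le h\le k-1$, $uh\ge L_0/4$, and $k/4\le gh\le k-1$.

There are $\ell=2uh$ layers, divided into $h$ *zones* of $2u$ consecutive layers. In each zone, independently choose a *spike* $i^*$ uniformly among the first $u$ layers. Within the zone, put $\omega_i=1$ for $i<i^*$, and $\omega_i=\max(1,64^{i^*-i}H)$ for $i\ge i^*$. A spike raises at most $B:=\lceil\log_{64}H\rceil\le u$ consecutive values above 1.

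Let $t_i=(\omega_iD^{i-\ell})^{1/z}$, so that $t_{i+1}\ge8z\,t_i$. Layer $i$ consists of $g$ *groups*, one at distance $t_i$ along each positive coordinate axis of $\mathbb R^g$. Each group has $D^{\ell-i}$ points, so it costs $\omega_i$ when served from the origin. This uses fewer than $kD^{L_0}\le n$ points, and the rest are placed at the origin. The labels of the points in each group do not depend on the spikes.

Finally, give the point labeled $j$ an extra coordinate $\tau2^j$, for a sufficiently small $\tau>0$. The points are now distinct and lie in dimension $g+1\le k$. A *spike group* is a group in a spike layer. A subset *hits* a group if it contains one of the group's points.

**Lemma 5.1.** *The order of the edges is the same for all choices of spikes, and also when some zones have $\omega_i=1$ throughout. With a spike in every zone, each $\frac12$-coreset hits at least $3/4$ of the spike groups.*

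**Lemma 5.2.** *If an algorithm outputs at most $\lambda k$ points and hits at least half of the spike groups in expectation, then it makes $\Omega(L_0/\log u)$ distance queries in the worst case.*

*Proof of Theorem 1.2.* Discard any output with more than $\lambda k$ points. By Lemma 5.1, the expected fraction of spike groups hit is at least $\frac23\cdot\frac34=\frac12$. Now apply Lemma 5.2, noting that $L_0=\Omega(\log n)$ and $u=O(\lambda+(\log n)/k)$. ∎

## A Deferred Proofs

We use the Chernoff and Hoeffding bounds, the latter also for sampling without replacement, and four other standard facts. Below, $\sigma$ is a vector of independent uniform signs.

- **Operator norm** [Vershynin, 2018, Theorem 4.4.5]. A $b\times b$ matrix with independent centered entries in $[-2,2]$ has operator norm $O(\sqrt b)$ with probability at least $1-2e^{-b}$.
- **Symmetrization.** For independent $\xi_p$ and any family of functions $F=(F_p)$, we have $\mathbb E\sup_F|\sum_p(F_p(\xi_p)-\mathbb EF_p(\xi_p))|\le2\,\mathbb E\sup_F|\sum_p\sigma_pF_p(\xi_p)|$.
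- **Dudley's bound.** If a subset $U$ of the unit ball of $\mathbb R^m$ has Euclidean covering numbers $\mathcal N(\theta)$, then $\mathbb E\sup_{v\in U}|\langle\sigma,v\rangle|=O\big(1+\int_{1/\sqrt m}^1\sqrt{\log(2\mathcal N(\theta))}\,d\theta\big)$.
- **Talagrand's inequality** [Klein and Rio, 2005, Theorem 1.1]. Let $Z=\sup_F\sum_pF_p(\xi_p)$ over a countable family, with independent $\xi_p$. Suppose all terms are centered and at most $\beta$ in absolute value, and every sum has variance at most $V$. Then $\Pr[Z\ge\mathbb EZ+x]\le\exp\big(-x^2/(4\beta\,\mathbb EZ+2V+3\beta x)\big)$.

### A.1 Proofs from Section 2

*Proof of Lemma 2.1.* List the points $p_1,p_2,\dots$ of one optimal cluster by their distances $\tau_1\le\tau_2\le\cdots$ from its center. For any indices $i,v$ in this list, $\rho_v(p_i)\le2\tau_{\max(i,v)}$. Let $v_0$ be the largest index with $v_0(2\tau_{v_0})^z\le f$, or $0$ if there is none.

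For $i\le v_0$ we have $\mu(p_i)\ge v_0$, so these points contribute at most $1$ in total. For $i>v_0$, the number $t=f/(2\tau_i)^z$ is less than $i$. Hence $\mu(p_i)\ge\max(1,\lfloor t\rfloor)\ge t/2$. Summing over all clusters gives at most $k+2^{z+1}\mathrm{OPT}/f=3k$. ∎

*Proof of Lemma 2.2.* For each pair of edges, independently choose a uniform index in $\{1,\dots,\nu\}$. That copy returns the real answer, and the other copies return independent fair coins. These choices are stored but not shown to the algorithm that uses the copies.

Fix a pair whose real answer is correct with probability $(1+\gamma')/2$, where $\gamma\le\gamma'\le1$. Let $\zeta_t=1$ if copy $t$ is correct on this pair, and $\zeta_t=-1$ otherwise. A vector $\zeta$ has probability $2^{-\nu}\big(1+\frac{\gamma'}\nu\sum_t\zeta_t\big)$. Therefore
$$\mathbb E[\zeta_t\mid\zeta_1,\dots,\zeta_{t-1}]=\frac{\gamma'/\nu}{1+\frac{\gamma'}\nu\sum_{i<t}\zeta_i}\ge\frac\gamma{2\nu}.$$
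Different pairs have independent vectors $\zeta$, and they remain independent under the conditioning. ∎

*Proof of Lemma 2.3.* If $|X|<b$, any estimates in $[1,|X|]$ will do. Otherwise write $r(e)=\mathrm{rank}(e)/|X|$, and draw a uniform $b$-element subset $Y\subseteq X$. We use three probabilistic events, each failing with probability at most $\delta/(3n^3)$ when $C_0$ is large.

First, by Hoeffding's inequality and a union bound, for every $t\in[0,1]$ the fraction of $Y$ with $r(y)\le t$ is within $\eta/100$ of $t$.

*Ordering the sample.* Let $G_{yy'}=1$ if $y$ is longer than $y'$, and $G_{yy'}=-1$ if it is shorter, with $G_{yy}=0$. Let $Q$ be the corresponding matrix of answers of the first copy. The second event is that $Q-\mathbb EQ$ has operator norm $O(\sqrt b)$, which follows by applying the operator-norm bound to its upper triangle.

Halve the sorted sample recursively. A split into parts of sizes $a,a'$ contributes to $G$ a matrix of nuclear norm $2\sqrt{aa'}\le a+a'$. So $G$ has nuclear norm at most $b\lceil\log b\rceil$.

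Consider the matrices with zero diagonal, entries in $[-1,1]$, and nuclear norm at most $b\lceil\log b\rceil$. Let $\hat G$ maximize $\langle Q,\cdot\rangle$ over this convex set, up to additive error $1$. Off the diagonal, $G_{yy'}\,\mathbb EQ_{yy'}\ge\gamma$ and $G_{yy'}(G_{yy'}-\hat G_{yy'})=|G_{yy'}-\hat G_{yy'}|$. Since $G$ is feasible,
$$\gamma\sum_{y,y'}|G_{yy'}-\hat G_{yy'}|\le\langle\mathbb EQ,G-\hat G\rangle\le\langle\mathbb EQ-Q,G-\hat G\rangle+1=O(b^{3/2}\log b).$$

Put $\hat r(y)=\frac12+\frac1{2b}\sum_{y'}\hat G_{yy'}$. The same expression with $G$ in place of $\hat G$ is within $\eta/50$ of $r(y)$. Call $y$ *bad* if $|\hat r(y)-r(y)|>\eta/25$. By Markov's inequality and the choice of $b$, the number of bad elements is $O(\sqrt b\log b/(\gamma\eta))\le\gamma\eta b/200$.

*Placing all edges.* Let $h=\lceil4/\eta\rceil$ and $Y_i=\{y:\hat r(y)\in[\frac{i-1}h,\frac ih)\}$ for $i=1,\dots,h$. Shrinking this interval by $\eta/25$ at both ends leaves length at least $0.12\eta$. Every $y$ that is not bad and has $r(y)$ in the shrunken interval lies in $Y_i$. Hence $|Y_i|\ge\eta b/11$, and at most a $\gamma/18$ fraction of $Y_i$ is bad.

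Using the second copy, compare each $e\in X$ with all of $Y$. Record a vote $+1$ for "$e$ is longer", $-1$ for "$e$ is shorter", and $0$ for $e$ against itself. Say that $e$ *beats* $Y_i$ if its votes in $Y_i$ have positive sum.

If $r(e)>i/h+\eta/25$, then $e$ is longer than every element of $Y_i$ that is not bad. The average vote then has mean at least $\gamma/2$, so $e$ beats $Y_i$ except with probability $\exp(-\gamma^2|Y_i|/8)$. Symmetrically, $e$ does not beat $Y_i$ if $r(e)<(i-1)/h-\eta/25$. The third event is that all these outcomes occur. The fraction of blocks beaten by $e$ is then within $\eta/25+1/h\le\eta$ of $r(e)$, and multiplying by $|X|$ gives the estimate. ∎

### A.2 Proofs from Sections 4.1–4.4

*Proof of Lemma 4.1.* The input to each call of Rank depends only on earlier copies and on the algorithm's own coins. There are at most $\nu n\le n^2$ calls, so all succeed except with probability $\delta/n$.

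Let $X_0$ be the initial sample for $p$ at level $j$. By Chernoff bounds, except with probability $3e^{-b/3}$:

- $X_0$ contains fewer than $2b$ of the $W_j$ shortest edges at $p$;
- $X_0$ contains at least $6b$ of the $12W_j$ shortest edges at $p$;
- $|X_0|\le2bn/W_j$.

A union bound over $p$ and $j$ adds at most $\delta/n$ to the failure probability.

While $|X|>16b$, ranks are estimated within $|X|/16$. A round therefore keeps the $7b$ shortest edges and at most $9|X|/16$ edges in all. There are at most $2L$ such rounds, and the total cost is $O(b|X_0|)$.

In the last round the error is at most $b$. The edge of rank $4b$ qualifies, and every qualifying edge has rank in $[2b,6b]$, both in $X$ and in $X_0$. The witness is thus among the $12W_j$ shortest edges at $p$, but not among the $W_j$ shortest. ∎

*Proof of Lemma 4.2.* (i) If $e_j(p)$ is short, then $W_j\rho_{W_j}(p)^z\le f$.

(ii) If $e_j(p)$ is long, then $13W_j\rho_{13W_j}(p)^z>f$, so $W_j>\mu(p)/13$. The scales grow by a factor of at least 2. By Lemma 2.1,
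$$\sum_j\frac{n_j}{W_j}\le\sum_p\ \sum_{j:\,W_j>\mu(p)/13}\frac1{W_j}\le\sum_p\frac{26}{\mu(p)}\le78k\le K.$$

(iii) By the maximality of $J$, we have $|V_J|=n<4\lambda KW_J$. Suppose $|V_j|\le6\lambda KW_j$. Then $\max(\eta|E_j|,b)\le KW_j/L\le\Delta_j\le KW_j$. So a witness retained in Step 2 has position at most $3KW_j$. An edge is the witness of at most two points, whence $|V_{j-1}|\le6KW_j$. Downward induction proves the claim.

(iv) By (ii), a long edge has position at most $KW_j$. Its estimated position is therefore at most $2KW_j$. ∎

*Proof of Lemma 4.3.* Step 3 reads $J$ initial values and at most one more per increment, and $\sum_ji_j=2J$ at the end. If $3i\Delta_j\le|E_j|$, the edge at position $3i\Delta_j$ qualifies as probe $(j,i)$. Any qualifying edge has position between $(3i-2)\Delta_j$ and $(3i+2)\Delta_j$.

If probe $(j,i)$ has value greater than $f$, it is long, and so $n_j\ge(3i-2)\Delta_j\ge i\Delta_j$. By Lemma 4.2(ii), the number of such probes is at most
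$$\sum_j\frac{n_j}{\Delta_j}\le\frac JK\sum_j\frac{n_j}{W_j}\le J.$$

Consider the probe chosen at each of the $J$ increments, together with a current probe of largest value at the end. These $J+1$ probes are distinct, so one of them has value at most $f$. At that moment, the current probe of every level is short or empty. In either case $n_j\le(3i_j+2)\Delta_j\le5i_j\Delta_j$. The counters never decrease, so this bound also holds at the end. ∎

*Proof of Lemma 4.4.* A witness with estimated position above $6i_j\Delta_j$ has position above $5i_j\Delta_j\ge n_j$, so it is short. Together with Lemma 4.2(i) and (iv), this shows that a point cleared at level $j$ has $\mu(p)\ge W_j$. Each $p\notin R$ is cleared at some level, so $\hat\mu(p)$ is defined and at most $\mu(p)$.

If $\hat\mu(p)=W_{j-1}$ with $2\le j\le J$, then $p$ lies in $V_j$ and is not cleared at level $j$. Its witness at that level has position at most $7i_j\Delta_j$, so there are at most $14i_j\Delta_j$ such points. Using $\Delta_j\le2KW_j/J$,
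$$\sum_{p\notin R}\frac1{\hat\mu(p)}\le\frac n{W_J}+\sum_j\frac{14\lambda\,i_j\Delta_j}{W_j}\le4\lambda K+\frac{28\lambda K}J\sum_ji_j=60\lambda K.$$
In the query-free pass, the sum is at most $\sum_j|V_j|/W_j\le12KJ$. ∎

### A.3 Proofs from Section 4.5

In this subsection, $\lesssim$ hides factors $(2z)^{O(z)}$. Rescale so that $f=1$. Write $\Lambda(A)=\mathrm{cost}_z(A,P)$, so that $k=2^z\mathrm{OPT}\lesssim\Lambda(A)$. Define
$$r_p=\mu(p)^{-1/z},\qquad x_p(A)=\mathrm{dist}(p,A)/r_p.$$
The ball $B(p,r_p)$ holds at least $r_p^{-z}$ points of $P$. If $x_p>2$, each of them is at distance at least $\mathrm{dist}(p,A)/2$ from $A$. Thus
$$x_p(A)>2\quad\Longrightarrow\quad\mathrm{cost}_z\big(A,P\cap B(p,r_p)\big)\ge(x_p(A)/2)^z.\tag{3}$$
In particular, $x_p(A)^z\lesssim\Lambda(A)$ for all $p$ and $A$.

**Anchors.** Scan the points by nondecreasing $r_p$. If $B(p,2r_p)$ meets $B(a,2r_a)$ for an earlier anchor $a$, set $a(p)=a$. Otherwise make $p$ an *anchor* and set $a(p)=p$. Then $r_{a(p)}\le r_p$ and $\mathrm{dist}(p,a(p))\le4r_p$. Anchors are used only in the analysis.

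The balls $B(a,2r_a)$ of the anchors are disjoint, so at most $k$ anchors have $x_a(A)\le2$. Applying (3) to an optimal $A$ shows that there are at most $k+\mathrm{OPT}\le2k$ anchors. Applying it to an arbitrary $A$ then gives
$$\sum_{\text{anchors }a}(1+x_a(A))^z\lesssim\Lambda(A).\tag{4}$$
Finally, put
$$y_p(A)=\mathrm{dist}(a(p),A)/r_p,\qquad g_p(A)=x_p(A)^z-y_p(A)^z.$$
We have $|x_p-y_p|\le4$ and $y_p\le x_{a(p)}$.

**Lemma A.1 (Covering).** *Let $T\ge1$ and $\alpha\in(0,1]$. Let $I\subseteq P$ be a nonempty set of at most $m$ points that use $k_I$ anchors, and put $h_I=\min(T^2,k_I)$. Consider the vectors $(g_p(A))_{p\in I}$ over all center sets $A$ with $1+y_p(A)<2T$ on $I$. Their entries are $\lesssim T^{z-1}$ in absolute value. They have an $\ell_\infty$-cover of radius $\lesssim\alpha T^{z-1}$ whose size has logarithm $O\big(kh_I\alpha^{-2}\log(2mT/\alpha)\big)$.*

*Proof.* On $I$, both $x_p$ and $y_p$ are at most $5T$, and $t\mapsto t^z$ has Lipschitz constant $\lesssim T^{z-1}$ on $[0,5T]$. This bounds the entries. It remains to approximate the $x_p$ and $y_p$ within $O(\alpha)$.

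For each anchor $a$ used by $I$, round $\mathrm{dist}(a,A)$ to a multiple of $\alpha r$, where $r$ is the least radius of a point of $I$ anchored at $a$. This approximates all the $y_p$, with at most $(2T/\alpha+1)^{2k}$ outcomes.

Next, $x_p(A)=\min_{c\in A}\psi_p(c)$, where $\psi_p(c)=\min(\|p-c\|/r_p,5T)$. It suffices to cover the vectors $\psi(c)$ for a single center $c$, and then take minima over $k$-tuples.

Let $p_0\in I$ be nearest to $c$. We start from an affine subspace $F$ and a parameter $\beta$:

- if $T^2\le k_I$, take $F=\{p_0\}$ and $\beta=\alpha/(20T)$;
- otherwise, take the affine hull of $p_0$ and the anchors used by $I$, and $\beta=\alpha/8$.

Write $v^\perp=v-\mathrm{proj}_F(v)$. While some $p\in I$ has $|\langle p^\perp,c^\perp\rangle|>\beta\|p^\perp\|\,\|c-p_0\|$, replace $F$ by the affine hull of $F\cup\{p\}$. Each step lowers $\|c^\perp\|^2$ by more than $\beta^2\|c-p_0\|^2$, so there are at most $\beta^{-2}$ steps. The final $F$ has dimension $O(h_I\alpha^{-2})$ and is one of at most $(m+1)^{1+\beta^{-2}}$ subspaces.

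Let $\tilde c=(\mathrm{proj}_F(c),\|c^\perp\|)\in F\times\mathbb R$, and identify $p$ with $(p,0)$. For $p\in I$,
$$\big|\|p-\tilde c\|^2-\|p-c\|^2\big|=2|\langle p^\perp,c^\perp\rangle|\le2\beta\|p^\perp\|\,\|p-c\|.$$
Hence the two distances differ by at most $2\beta\|p^\perp\|$. In the first case, $\|p^\perp\|\le\|p-p_0\|\le2\|p-c\|$, so the relative error is at most $\alpha/(5T)$. In the second case, $\|p^\perp\|\le4r_p$, so the additive error is at most $\alpha r_p$. Either way, $|\psi_p(\tilde c)-\psi_p(c)|\le\alpha$.

Now fix $F$. Unless $\psi(\tilde c)$ is identically $5T$, let $p_1$ have the least radius among the points with $\psi_{p_1}(\tilde c)<5T$. All coordinates of smaller radius equal $5T$. The remaining coordinates are approximated within $\alpha$ by rounding $\tilde c$ to an $\alpha r_{p_1}$-net of $(F\times\mathbb R)\cap B(p_1,5Tr_{p_1})$. Such a net needs at most $(15T/\alpha)^{\dim F+1}$ points. Counting the choices of $F$, $p_1$ and the net point proves the lemma. ∎

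**Lemma A.2 (Random signs).** *Fix a set $U\subseteq P$ of $m$ points, and let*
$$H=\sup_A\frac{\sum_{p\in U}(1+y_p(A))^z}{\Lambda(A)}.$$
*There is $c_z=(2z)^{O(z)}$ such that*
$$\mathbb E_\sigma\sup_A\frac{|\sum_{p\in U}\sigma_px_p(A)^z|}{\Lambda(A)}\le\frac\epsilon{16}\sup_A\frac{\sum_{p\in U}x_p(A)^z}{\Lambda(A)}+c_z\sqrt{\kappa H}\,\log^3\frac{zk(m+2)}\epsilon.$$

*Proof.* Write $x_p^z=y_p^z+g_p$. Let $T_0$ be a power of two in $[400z/\epsilon,800z/\epsilon]$. We bound three parts of the sum.

*The terms $y_p^z$.* We have $y_p^z=t_px_{a(p)}^z$, where $t_p=(r_{a(p)}/r_p)^z\le1$. For each anchor $a$ used by $U$, let $v_a=\sum t_p$ and $S_a=\sum\sigma_pt_p$, both sums taken over the points of $U$ anchored at $a$. Since $\sum t_p^2\le v_a$, Hoeffding's inequality shows that $\chi:=\max_a|S_a|/\sqrt{v_a}$ has mean $O(\sqrt{\log(2k)})$. By Cauchy–Schwarz and (4),
$$\Big|\sum_{p\in U}\sigma_py_p^z\Big|\le\chi\sum_ax_a^z\sqrt{v_a}\le\chi\Big(\sum_ax_a^z\Big)^{1/2}\Big(\sum_{p\in U}y_p^z\Big)^{1/2}\lesssim\chi\sqrt H\,\Lambda(A).$$

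*The terms $g_p$ with $1+y_p\ge T_0$.* Here $x_p\ge T_0/2\ge4z$, so
$$|g_p|\le4z(x_p+4)^{z-1}\le4ez\,x_p^{z-1}\le\epsilon x_p^z/16.$$
This gives the first term of the claimed bound.

*The remaining terms $g_p$.* Fix $T\in\{1,2,4,\dots,T_0/2\}$, and let $I=I(A)=\{p\in U:T\le1+y_p(A)<2T\}$. Among the points with a given anchor, $I$ is an interval in the order of radii. So $I$ takes at most $(m+1)^{4k}$ values, and we may ignore the empty one.

We have $|I|T^z\le H\Lambda(A)$ and $k\lesssim\Lambda(A)$. Also $k_IT^z\lesssim\Lambda(A)$, by (4) and $y_p\le x_{a(p)}$. Using in turn $h_I\le T^2$ and $h_I\le k_I$,
$$\frac{kT^{z-2}h_I}{\Lambda(A)}\lesssim\min\Big(T^z,\frac k{T^2}\Big)\le\min\big(T_0^z,k^{z/(z+2)}\big)\lesssim\kappa.$$
Define $v(A)\in\mathbb R^U$ by $v_p=g_p/(T^{z-1}\sqrt{|I|h_I})$ for $p\in I$, and $v_p=0$ otherwise. Then
$$\frac{|\sum_{p\in I}\sigma_pg_p|}{\Lambda(A)}\le|\langle\sigma,v(A)\rangle|\sqrt{\frac{HT^{z-2}h_I}{\Lambda(A)}}\lesssim|\langle\sigma,v(A)\rangle|\sqrt{\frac{\kappa H}k}.\tag{5}$$

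By Lemma A.1, $\|v(A)\|_2\lesssim1/\sqrt{h_I}\le1$. For $\theta\in(0,1]$, we cover these vectors at Euclidean radius $\lesssim\theta$, separately for each $I$. If $\theta\sqrt{h_I}>1$, the zero vector suffices. Otherwise we use Lemma A.1 with $\alpha=\theta\sqrt{h_I}$. The union of these covers has logarithmic size $O(k\theta^{-2}\log(2mT/\theta))$.

Dudley's bound now gives $\mathbb E\sup_A|\langle\sigma,v(A)\rangle|\lesssim\sqrt k\log^{3/2}(2mT)$. Substitute this into (5) and sum over the $\log T_0$ values of $T$. ∎

*Proof of Theorem 4.5.* Let $\xi_p$ indicate that $p$ is kept, and let
$$Z=\sup_A\frac1{\Lambda(A)}\Big|\sum_p\Big(\frac{\xi_p}{\pi_p}-1\Big)\mathrm{dist}(p,A)^z\Big|.$$
We must show that $Z\le\epsilon$ with probability at least $1-\delta$.

*Expectation.* Choose $s_0=(2z)^{O(z)}\kappa\epsilon^{-2}\log^6(2k/\epsilon)$ with a large constant, and take $s\ge s_0$. Define $Z^\circ$ like $Z$, but for the probabilities $\pi_p^\circ=\min(1,s_0r_p^z)\le\pi_p$. A sample with these probabilities can be obtained by thinning ours, in which case $\mathbb E[\xi_p^\circ/\pi_p^\circ\mid\xi]=\xi_p/\pi_p$. Jensen's inequality gives $\mathbb EZ\le\mathbb EZ^\circ$. The latter is finite because $x_p^z\lesssim\Lambda(A)$.

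Let $U$ consist of the points of the thinned sample with $\pi_p^\circ<1$, and let $m=|U|$. By Lemma 2.1, $\mathbb Em\le3ks_0$. For $p\in U$ we have $\mathrm{dist}(p,A)^z/\pi_p^\circ=x_p^z/s_0$. Therefore
$$\sum_{p\in U}x_p(A)^z\le s_0(1+Z^\circ)\Lambda(A)\qquad\text{for every }A.$$
It follows that $H\lesssim m/k+s_0(1+Z^\circ)$, and so $\mathbb EH\lesssim s_0(1+\mathbb EZ^\circ)$.

Points with $\pi_p^\circ=1$ contribute no error. Symmetrization and Lemma A.2 give
$$\mathbb EZ^\circ\le\frac\epsilon8(1+\mathbb EZ^\circ)+\frac{2c_z}{s_0}\,\mathbb E\Big[\sqrt{\kappa H}\,\log^3\frac{zk(m+2)}\epsilon\Big].$$
Apply Cauchy–Schwarz to the last expectation, and then Jensen's inequality, as $\log^6$ is concave beyond a constant. The last term is
$$\lesssim\sqrt{\kappa/s_0}\,\log^3(zks_0/\epsilon)\,(1+\mathbb EZ^\circ).$$
By the choice of $s_0$, it is at most $\frac\epsilon{16}(1+\mathbb EZ^\circ)$. Rearranging yields $\mathbb EZ\le\mathbb EZ^\circ\le\epsilon/4$.

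*Concentration.* If $\pi_p<1$, then
$$\frac{\mathrm{dist}(p,A)^z}{\pi_p\Lambda(A)}\le\frac{x_p(A)^z}{s\Lambda(A)}\le\beta$$
for some $\beta\lesssim1/s$ that does not depend on $p$ or $A$. So each normalized term in $Z$ has absolute value at most $\beta$. Each sum has variance at most $\beta\sum_p\mathrm{dist}(p,A)^z/\Lambda(A)=\beta$.

By continuity, the supremum may be restricted to centers with rational coordinates. Talagrand's inequality with $x=\epsilon/2$, applied to these sums and their negatives, gives $\Pr[Z>\epsilon]\le\exp(-\epsilon^2/(16\beta))$. This is at most $\delta$ for the stated $s$. ∎

*Proof of Lemma 4.6.* If the pass returns $R=P$ at the outset, then $n=O(kW_1)$. Otherwise $n>k$, so $\mathrm{OPT}>0$, and we condition on Steps 1–4 and the event of Lemma 4.1. In both cases $|R|=O(kLb)\le k\log(1/\delta)\,\mathrm{polylog}\,n$.

Points of $R$ are kept with probability 1. By Lemma 4.4, every other point satisfies
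$$\min(1,s/\mu(p))\le1/w(p)\le2s/\hat\mu(p).$$
Theorem 4.5 gives the coreset property. Lemma 4.4 bounds $\mathbb E|\Omega|$, and since $s\ge\log(1/\delta)$, a Chernoff bound gives the stated size except with probability $\delta$. ∎

### A.4 Proof from Section 4.6

*Proof of Lemma 4.7.* View the input as a multiset. If it has at most $k$ distinct points, return it. Otherwise its optimum is positive.

For $f'\ge0$, define $\mu_{f'}$ like $\mu$, with $f'$ in place of $f$. This is a nondecreasing, right-continuous step function of $f'$, and it is computable from the distances. Choose the least $f'$ with $\sum_p1/\mu_{f'}(p)\le3k$. Lemma 2.1 gives $f'\le f$, so $\mu_{f'}\le\mu$.

Sample as in Step 5 with $\hat\mu=\mu_{f'}$, and merge copies of the same point. Theorem 4.5 and a Chernoff bound finish the proof. ∎

### A.5 Proofs from Section 5

*Proof of Lemma 5.1.* First ignore the extra coordinate, and regard the origin as layer $0$ with $t_0=0$. A nonzero distance between layers $i'\le i$ equals $t_i-t_{i'}$ on a common axis, and $\sqrt{t_i^2+t_{i'}^2}$ on different axes.

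These distances lie in $[\frac78t_i,\sqrt2\,t_i]$, and the ranges are disjoint for different $i$. Within one range, the first kind is at most $t_i$ and decreases with $i'$. The second kind exceeds $t_i$ and increases with $i'$. So the order and the ties do not depend on the spikes.

The extra coordinate adds $\tau^2(2^j-2^{j'})^2$ to the squared length of the edge $\{j,j'\}$. For small $\tau$ this only breaks ties, and it does so in the same way in all instances.

Now suppose a $\frac12$-coreset $S$ misses more than $gh/4$ spike groups. Let $A'$ consist of the origin and the locations of all spike groups, with extra coordinate $0$. Let $A\subseteq A'$ omit the missed groups. Both are center sets, since $gh+1\le k$.

Any two distinct locations $v,v'$ satisfy $\|v-v'\|\ge(1-\frac1{8z})\|v\|$, and $(1-\frac1{8z})^z\ge\frac78$. This has two consequences.

- Each missed spike group costs at least $\frac78H$ under $A$. Thus $\mathrm{cost}_z(A,P)\ge\frac7{32}ghH$.
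- A point of $S$ is never at an omitted location, so it can use the origin in place of an omitted center. Thus $\mathrm{cost}_z(A,S)\le\frac87\mathrm{cost}_z(A',S)$. The extra coordinate preserves this bound, because it adds the same amount to a point's squared distances from $A$ and $A'$.

In each zone, the values $\omega_i$ outside the spike layer sum to at most $2u+H/63<H/31$. For small $\tau$, it follows that $\mathrm{cost}_z(A',P)\le ghH/31$. The coreset property now gives
$$\tfrac7{32}ghH\le\mathrm{cost}_z(A,P)\le2\cdot\tfrac87\cdot\tfrac32\,\mathrm{cost}_z(A',P)\le\tfrac{24}{217}ghH,$$
a contradiction. ∎

*Proof of Lemma 5.2.* By Lemma 5.1, comparisons carry no information about the spikes. A distance query can be answered by looking up two values $\omega_i$. We may therefore assume that the algorithm makes at most $q$ lookups and, by averaging, that it is deterministic.

Put $q_0=16q/h$ and $m_0=16\lambda k/h$. Call a zone *costly* if the algorithm makes more than $q_0$ lookups in it or outputs more than $m_0$ of its points. At most $h/8$ zones are costly in any run.

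Fix one zone and the spikes of all other zones. Consider the *reference run*, in which this zone has $\omega_i=1$ throughout. We mark two kinds of spike positions in the zone.

- Mark every position that would change the answer to one of the reference run's first $\lfloor q_0\rfloor$ lookups in the zone. There are at most $q_0B$ of these.
- If the reference run outputs at most $m_0$ points of the zone, mark every layer in which it hits at least $g/4$ groups. There are at most $4m_0/g\le256\lambda\le u/16$ of these.

Suppose the spike is unmarked and the zone is not costly in the real run. By induction over the lookups, the real run coincides with the reference run. It therefore hits fewer than $g/4$ of this zone's spike groups.

The spike is uniform among $u$ positions and independent of the marks. Averaging over the zones, the expected fraction of spike groups hit is at most
$$\frac18+\frac14+\frac1{16}+\frac{q_0B}u.$$
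Since this is at least $1/2$, we get $q\ge uh/(256B)=\Omega(L_0/\log u)$. ∎
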